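# The Value of Intermediate Outputs in Bayesian Optimization of Linear Composite Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free Bayesian optimization of $f(x)=g(h(x))$, where $h$ is a Gaussian process with $m$ outputs and $g$ is linear. Astudillo and Frazier (2019) observed that, even in this case, evaluations of $h$ are more informative than evaluations of $f$. We determine how many evaluations this information can save. For every prior with $\operatorname{Var}f(x)\le1$, the expected simple regret attainable with $n$ evaluations of $h$ is attainable to within $\epsilon$ with $O(m^{5/2}n^{7/2}\log^3(2mn/\epsilon))$ evaluations of $f$. The bound does not depend on the kernel, the domain, or its dimension. Both exponents are optimal, even when $f$ is a sum of independent outputs: with a budget smaller by only logarithmic factors, every policy that observes $f$ alone can miss almost all of the attainable gain. We also show that some power of $\log(1/\epsilon)$ is necessary. The fractional exponents come from the mechanism behind the largest Gaussian surface area of a convex set.

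## 1. Introduction

We study objectives of the form $f(x)=g(h(x))$, where $h$ is an expensive function with $m$ outputs and $g(y)=w^\top y$ is a known linear map. An optimizer may record the whole vector $h(x)$ at each evaluation, or only the number $f(x)$.

Astudillo and Frazier (2019) proposed placing a multi-output Gaussian process (GP) prior on $h$, and introduced the expected improvement for composite functions (EI-CF). For linear $g$, the implied prior on $f$ is again Gaussian, and EI-CF has the same formula as classical expected improvement. Their Appendix B points out that the two methods still differ, because they condition on different data. This leaves a quantitative question: *when $g$ is linear, how many evaluations of $f$ are $n$ evaluations of $h$ worth?*

Counting the numbers observed suggests $mn$. On the other hand, one output could reveal a weak signal that the others conceal in $f$, and this signal could determine where to look next. It is therefore not evident that any bound holds for all priors.

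We show that the worst-case answer is
$$m^{5/2}\,n^{7/2},$$
up to logarithmic factors. The tolerance $\epsilon$ to which the two regrets are matched enters only through $\log(1/\epsilon)$. This matters because noise-free regret is often extremely small and is usually compared on a logarithmic scale, where a bound polynomial in $1/\epsilon$ would say little.

## 2. Related Work

### 2.1 Related Literature on Composite Objectives

The closest work we know is that of Ye et al. (2026). They also compare observing $h$ with observing $f$ under a common prior. They prove that the two posteriors on $f(x)$ agree when $g$ is bijective, or when $g$ is affine and the covariance of $h$ is separable. The second case is related to autokrigeability in geostatistics (Wackernagel, 2003). It does not cover independent outputs with different kernels.

For linear combinations of independent GPs, Wang et al. (2020) show that observing the components reduces posterior variance and improves a regret bound for an upper confidence bound policy. Regret bounds for particular grey-box algorithms are given by Li and Scarlett (2022) and Lu and Paulson (2023). Our results instead compare the best policies under the two kinds of observation, on every prior.

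### 2.2 Related Methodological Literature

For $L_2$ approximation in reproducing kernel Hilbert spaces, function values attain the same polynomial rates as arbitrary linear measurements, under a summability condition (Krieg and Ullrich, 2021; Dolbeault et al., 2023). In that problem the best linear measurements are nonadaptive. In ours they are adaptive, and a polynomial gap appears.

We borrow several ideas. Our evaluation points are selected by the barrier method of Batson et al. (2012), which Boutsidis et al. (2014) applied to column selection. Ball (1993) proved that convex sets in $\mathbb R^D$ have Gaussian surface area $O(D^{1/4})$. Nazarov (2003) showed with a random polytope that this is sharp; see also Nadimpalli and Pascale (2025). Our upper bound needs an analogue of Ball's estimate for adaptive policies. We obtain it by comparing Gaussians of slightly different variances, a device related to one in Kane (2011). Our lower bound uses Nazarov's polytope as a source of noise.

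## 3. Problem Description and Standard Approach

A *problem* consists of a compact set $\mathcal X\subset\mathbb R^d$, a vector $w\in\mathbb R^m$, and a GP $h:\mathcal X\to\mathbb R^m$ with continuous sample paths. The mean and covariance of $h$ are known and otherwise arbitrary. In particular, $\mathcal X$ may be finite and covariances may be singular. We put $f=w^\top h$ and fix the scale by requiring $\operatorname{Var}f(x)\le1$ for all $x$.

A *policy* chooses points sequentially, using its past observations and an independent random seed, and then recommends a point $\hat x\in\mathcal X$. Its *value* is $\mathbb E f(\hat x)$. A *composite* policy observes $h$ at each chosen point, and a *standard* policy observes only $f$.

Let $V_n^h$ and $V_n^f$ be the suprema of the values of composite and standard policies with $n$ evaluations. Both equal $V_0=\max_x\mathbb Ef(x)$ when $n=0$. The optimal expected simple regrets are
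$$r_n^h=\mathbb E\max_x f(x)-V_n^h,\qquad r_n^f=\mathbb E\max_x f(x)-V_n^f.$$

Let $N^*(m,n,\epsilon)$ be the least $N$ such that $r_N^f\le r_n^h+\epsilon$ in every problem with $m$ outputs. Throughout, $D=mn$, and $c,C$ are positive absolute constants that may change from line to line.

## 4. Our Approach

We convert a composite policy into a standard one in two steps. Section 4.1 replaces its observations with evaluations of $f$, at some loss. Section 4.2 explains how to recover that loss. Section 4.3 states the resulting guarantee, which is proved in Appendix A.

### 4.1 Simulation of a Composite Evaluation

Let $\sigma$ be the prior standard deviation of $f$ at the recommended point, averaged over the recommendation. We evaluate $f$ at $B$ points chosen according to the distribution of that recommendation. These values determine part of the next composite observation, and we draw the rest at random. The policy then runs on a function that has the correct distribution and differs from $f$ in only $m$ directions. Over $n$ rounds, the loss in value is of order $D\sigma/\sqrt B$, up to logarithms.

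### 4.2 Holding Variance in Reserve

This loss is proportional to $\sigma$, which may be far larger than the policy's gain over $V_0$. To offset it, we hide a fraction $\eta\approx D^{-1/2}$ of the prior variance from the policy. A policy that sees only $D$ numbers cannot reliably detect the change, so it retains a constant fraction of its gain.

The hidden part adds an independent fluctuation of size $\sqrt\eta\,\sigma$ at the recommended point. We evaluate that point and keep it only if it beats the point of largest prior mean. This turns the fluctuation into an expected gain of order $D^{-1/4}\sigma$, which covers the simulation loss once $B\approx D^{5/2}$, whatever the value of $\sigma$.

About $nD^{5/2}$ evaluations therefore close a constant fraction of the gap to $V_n^h$. Repeating the procedure on the posterior closes the gap geometrically.

### 4.3 Theoretical Analysis

**Theorem 1.** *For every problem, every $n\ge1$, and every $\epsilon\in(0,1)$,*
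$$r_N^f\le r_n^h+\epsilon\qquad\text{whenever}\qquad N\ge C\,m^{5/2}n^{7/2}\log^3(2D/\epsilon).$$

Thus, in any fixed problem, $r_n^h$ decays faster than every power of $n$ if and only if $r_n^f$ does. If $r_n^h=\exp(-\Omega(n^\alpha))$, then $r_N^f=\exp(-\Omega(N^{2\alpha/(7+6\alpha)}))$. The theorem also covers outputs of weight zero. For example, when $f$ has continuously differentiable paths, taking $h=(f,\nabla f)$ bounds the value of gradient observations.

Noise-free evaluations are essential. If $f(1)=0$ and $f(2)$ is standard normal, then $N$ evaluations with unit noise leave regret of order $1/N$, while one exact evaluation leaves none.

Linearity cannot be dropped either. Let $\mathcal X$ be the unit sphere in $\mathbb R^n$, let $h(x)=\langle x,Z\rangle$ with $Z$ standard normal, and let $g(y)=(y-\sqrt n/2)^+$. Then $V_n^h\ge\sqrt{n-1}-\sqrt n/2$. A standard policy earns nothing unless $f$ is positive at one of the $N+1$ points it would select after observing only zeros. By Cauchy–Schwarz, $V_N^f\le\sqrt{n(N+1)}\,e^{-n/16}$.

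## 5. Worst-Case Test Problems

### 5.1 Optimality of the Exponents

**Theorem 2.** *Let $m,n\ge2$, with $D$ larger than an absolute constant. There is a problem with independent outputs and $g(y)=\sum_i y_i$ in which*
$$V_n^h-V_0\ge D^{-1/4},\qquad V_N^f-V_0\le D^{-4}\quad\text{for all }N\le\frac{c\,m^{5/2}n^{7/2}}{\log^3D}.$$

Together, Theorems 1 and 2 give, for such $m,n$ and all $0<\epsilon\le\frac12D^{-1/4}$,
$$\frac{c\,m^{5/2}n^{7/2}}{\log^3D}\ \le\ N^*(m,n,\epsilon)\ \le\ C\,m^{5/2}n^{7/2}\log^3(2D/\epsilon).$$

In the construction, half of the outputs carry a weak signal along a tree, and the other half conceal it. The concealing outputs are part of the objective, so a standard policy could ignore the tree and profit by optimizing them. To prevent this, we use processes whose values have variance about one but whose maxima fluctuate by only about $D^{-1/4}$. The proof is in Appendix B.

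### 5.2 Dependence on the Tolerance

One might hope that a finite budget gives $r_N^f\le r_n^h$ in every problem. This fails already for $m=n=2$.

**Theorem 3.** *For all sufficiently small $\epsilon$, we have $N^*(2,2,\epsilon)\ge c\log^{1/6}(1/\epsilon)$. Moreover, for every $N$ and $\delta>0$ there is a problem with two independent outputs in which $r_2^h<\delta\,r_N^f$.*

The proof is in Appendix C.

## 6. Conclusion and Future Work

We have determined, up to logarithmic factors, the largest saving in evaluations that intermediate outputs can provide when the outer function is linear. It is polynomial, but much larger than a factor of $m$.

Our results concern optimal policies under a known prior, and we make no claim that EI or EI-CF attains these values. The hard priors are specially constructed, and stationary kernels may allow much smaller bounds. We have not determined the exact power of $\log(1/\epsilon)$. It also remains open whether smaller exponents suffice when regret need only be matched within a constant factor.

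## References

- Astudillo, R. and Frazier, P. I. Bayesian optimization of composite functions. *ICML*, 2019.
- Ball, K. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.
- Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Boutsidis, C., Drineas, P., and Magdon-Ismail, M. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- de la Peña, V. H., Klass, M. J., and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.
- Dolbeault, M., Krieg, D., and Ullrich, M. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 2023.
- Kane, D. M. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.
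- Krieg, D. and Ullrich, M. Function values are enough for $L_2$-approximation. *Found. Comput. Math.*, 2021.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Li, Z. and Scarlett, J. Regret bounds for noise-free cascaded kernelized bandits. arXiv:2211.05430, 2022.
- Lu, C. and Paulson, J. A. No-regret constrained Bayesian optimization of noisy and expensive hybrid models using differentiable quantile function approximations. arXiv:2305.03824, 2023.
- Nadimpalli, S. and Pascale, C. On the maximal Gaussian perimeter of convex sets, revisited. arXiv:2508.20079, 2025.
- Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- Wackernagel, H. *Multivariate Geostatistics*. Springer, 2003.
- Wang, K., Wilder, B., Suen, S., Dilkina, B., and Tambe, M. Improving GP-UCB algorithm by harnessing decomposed feedback. *ECML PKDD 2019 Workshops*, 2020.
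- Ye, R., Goli, S., Ali, M., Buathong, P., and Frazier, P. I. Investigating composite modeling in multi-objective Bayesian optimization for scientific design. arXiv:2611.13565, 2026.

## A. Simulation of Composite Policies by Standard Policies

The standard facts (F1)–(F4) used in the appendices are stated in Appendix D.

### A.1 Basic Definitions and Reductions

An *instance* is a process
$$f(x)=\mu(x)+\langle k_x,\xi\rangle$$
on a finite set, where $\xi$ is a finite-dimensional standard normal vector. In each round, a *linear policy* chooses a matrix $A$ with $m$ rows, using its past observations and its seed, and observes $A\xi$. After its last round it recommends a point.

It suffices to match $n$-round linear policies on instances with $|k_x|\le1$. To see this, round the recommendation of a composite policy to a finite net of $\mathcal X$. The change in value tends to zero with the mesh, by continuity and $\mathbb E\max|f|<\infty$. On the net, write $f$ in the form above, with $\xi$ an affine function of its values. Then
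$$h(x)=\operatorname{Cov}(h(x),\xi)\,\xi+h^\circ(x),\qquad x\in\mathcal X,$$
where the process $h^\circ$ is independent of $\xi$. Including $h^\circ$ in the seed turns the composite policy into a linear policy. Our budget will not depend on the net.

Write $P_U$ for the orthogonal projection onto a subspace $U$. Evaluating $f$ at points whose vectors $k_x$ span $U$ reveals $P_U\xi$. The posterior is again an instance, with vectors $P_{U^\perp}k_x$, and any linear policy induces a linear policy on it. Optimal standard policies on an instance exist by backward induction and can be chosen measurably in the data. We may therefore concatenate them.

### A.2 Preliminary Results

The first lemma is a one-sided form of the barrier argument of Batson et al. (2012).

**Lemma A.1.** *Let $\Sigma=\sum_x c_xk_xk_x^\top$ with $c_x\ge0$, and let $\sigma=\operatorname{tr}\Sigma$. For every integer $B\ge1$ there is a subspace $U$, spanned by at most $B$ of the $k_x$, such that $v^\top\Sigma v\le(2\sigma/B)|v|^2$ for all $v\perp U$.*

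*Proof.* Assume $\sigma>0$ and put $\delta=1/(2\sigma)$. We construct subspaces $U_i$, each spanned by at most $i$ of the $k_x$, with two properties:

1. The compression of $I-i\delta\Sigma$ to $U_i^\perp$ is positive definite.
2. Its inverse $H_i$, extended by zero on $U_i$, satisfies $\operatorname{tr}(\Sigma H_i)\le\sigma$.

The first property at $i=B$ proves the lemma. Start with $U_0=\{0\}$.

Given $U_i$, let $\lambda_l$ be the eigenvalues of the compression of $\Sigma$ to $U_i^\perp$. The numbers $b_l=\lambda_l/(1-i\delta\lambda_l)$ are nonnegative and sum to at most $\sigma$, so $\delta b_l\le1/2$. Hence
$$1-(i+1)\delta\lambda_l=(1-i\delta\lambda_l)(1-\delta b_l)>0.$$
Let $H$ be the inverse of the compression of $I-(i+1)\delta\Sigma$ to $U_i^\perp$, extended by zero. With $b_l'=b_l/(1-\delta b_l)$, we have
$$\operatorname{tr}(\Sigma H)=\sum_l b_l'\le2\sigma,\qquad \operatorname{tr}(\Sigma H)-\operatorname{tr}(\Sigma H_i)=\delta\sum_l b_lb_l'\le\delta\operatorname{tr}(\Sigma H\Sigma H).$$

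If $\operatorname{tr}(\Sigma H)=0$, take $U_{i+1}=U_i$. Otherwise, summing numerators and denominators with weights $c_x$ shows that some $k=k_x$ with $k^\top Hk>0$ satisfies
$$\frac{k^\top H\Sigma Hk}{k^\top Hk}\ge\frac{\operatorname{tr}(\Sigma H\Sigma H)}{\operatorname{tr}(\Sigma H)}\ge\delta\operatorname{tr}(\Sigma H\Sigma H).$$
Take $U_{i+1}=U_i+\mathbb Rk$. Then $H_{i+1}=H-Hkk^\top H/(k^\top Hk)$, so $\operatorname{tr}(\Sigma H_{i+1})\le\operatorname{tr}(\Sigma H_i)$. ∎

**Lemma A.2.** *Consider an instance with $|k_x|\le2$ and a $j$-round linear policy recommending $\hat x$. For $\Lambda>0$, put $e_\Lambda=\mathbb E(\chi_m^2/\Lambda-1)^+$. Then, for every integer $B\ge1$,*
$$V_{jB}^f\ge\mathbb Ef(\hat x)-j\sqrt{\frac{m\Lambda}{B}}\left(\frac32\,\mathbb E|k_{\hat x}|+e_\Lambda\right).$$

*Proof.* We use induction on $j$, the case $j=0$ being immediate. The right side is an average over the seed, so we may assume the policy is deterministic.

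Write $\kappa(\xi)=k_{\hat x(\xi)}$ and $\sigma=\mathbb E|\kappa(\xi)|$. Apply Lemma A.1 to
$$\Sigma=\mathbb E\big[\kappa\kappa^\top/|\kappa|\big],$$
with the integrand taken as zero when $\kappa=0$. Its trace is $\sigma$. Evaluate $f$ at the selected points, which reveals $P_U\xi$.

Let $W$ be the projection onto $U^\perp$ of the row space of the policy's first matrix. Then $\dim W\le m$, and the row space lies in $U\oplus W$. Draw an independent copy $\zeta$ of $\xi$ and run the policy on
$$\xi'=(I-P_W)\xi+P_W\zeta,$$
which is standard normal. The first observation is determined by the known vectors $P_U\xi$ and $P_W\zeta$. Each later observation $A\xi'$ is obtained by observing $A(I-P_W)\xi$. This defines a $(j-1)$-round linear policy on the posterior instance. Its recommendation $\hat x'=\hat x(\xi')$ has the same unconditional law as $\hat x$.

Since $P_W\xi$ is centered and independent of $\xi'$,
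$$\mathbb Ef(\hat x)-\mathbb Ef(\hat x')=\mathbb E\langle\kappa(\xi'),\xi'-\xi\rangle=\mathbb E\langle\kappa(\xi'),P_W\xi'\rangle.$$
For any $\lambda>0$, the arithmetic–geometric mean inequality bounds this by
$$\frac{\operatorname{tr}(P_W\Sigma)}{2\lambda}+\frac\lambda2\,\mathbb E\big[|\kappa(\xi')|\,|P_W\xi'|^2\big]\le\frac{m\sigma}{\lambda B}+\frac{\lambda\Lambda}2(\sigma+2e_\Lambda).$$
Here we used Lemma A.1, the bound $|\kappa|\le2$, and $t\le\Lambda+(t-\Lambda)^+$. For $\lambda=\sqrt{m/(B\Lambda)}$, the right side equals $\sqrt{m\Lambda/B}\,(\frac32\sigma+e_\Lambda)$.

Finally, apply the induction hypothesis to the posterior instance, use $|P_{U^\perp}k_x|\le|k_x|$, and average over $P_U\xi$. ∎

The next result removes the dependence on $\mathbb E|k_{\hat x}|$. For an integer $\ell\ge1$, set
$$b=2\sqrt{D\ell}+2\ell,\qquad \eta=\frac1{2b},\qquad\Lambda=2(m+\ell),$$
$$B=\left\lceil\frac{16(n+1)^2m\Lambda}{\eta}\right\rceil,\qquad N_0=(n+1)B+1,\qquad\delta=3\sqrt D\,e^{-\ell/2}.$$

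**Proposition A.3.** *For every instance with $|k_x|\le1$ and every $n$-round linear policy recommending $\hat x$,*
$$V_{N_0}^f-V_0\ge\tfrac14\big(\mathbb Ef(\hat x)-V_0-\delta\big).$$
*Moreover, $\mathbb Ef(\hat x)-V_0\le2\sqrt D$.*

*Proof.* **Step 1: normalization.** Let $x_0$ maximize $\mu$, and write
$$\bar f(x)=f(x)-f(x_0)=\bar\mu(x)+\langle\bar k_x,\xi\rangle.$$
Then $\bar\mu\le0$, $|\bar k_x|\le2$, and $\bar f(x_0)=0$. One extra evaluation at $x_0$ lets us run any standard policy for $\bar f$, so $V_{N_0}^f-V_0\ge V_{(n+1)B}^{\bar f}$.

We may again fix the seed. Add unused coordinates to $\xi$ if necessary, orthonormalize the measurements, and pad each round. We may then assume that the policy observes $z_i=\langle v_i,\xi\rangle$ for $i=1,\dots,D$. The $v_i$ are orthonormal, and each depends only on observations from earlier rounds.

Let $x(z)$ attain
$$F(z)=\max_x\Big\{\bar\mu(x)+\Big\langle\bar k_x,\sum_i z_iv_i\Big\rangle\Big\},$$
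and note that $0\le F(z)\le2|z|$. If the policy is run on an $\mathcal N(0,s^2I)$ input, its observations are $\mathcal N(0,s^2I_D)$. Given these observations, the input is Gaussian with mean $\sum_i z_iv_i$. Hence, for $Z\sim\mathcal N(0,I_D)$,
$$\mathbb Ef(\hat x)-V_0\le\mathbb EF(Z)\le2\sqrt D.\tag{1}$$

**Step 2: the reserve.** Draw an independent copy $\zeta$ of $\xi$ and put
$$\xi'=(1-\eta)\xi+\sqrt{\eta(1-\eta)}\,\zeta.$$
Computing covariances shows that $\xi'\sim\mathcal N(0,(1-\eta)I)$ and $\xi-\xi'\sim\mathcal N(0,\eta I)$ are independent.

Run the policy on $\xi'$, and call its observations $Z'$. In one further round, observe $\bar f(x(Z'))$. Recommend $x(Z')$ if this is positive, and $x_0$ otherwise. This is an $(n+1)$-round linear policy with seed $\zeta$. Denote its recommendation by $\tilde x$.

Given $Z'$, the variable $\bar f(x(Z'))$ is Gaussian with mean $F(Z')\ge0$ and variance at least $\eta|\bar k_{x(Z')}|^2$. For a standard normal $G$ and $t,s\ge0$, restricting to $\{G>0\}$ gives $\mathbb E(t+sG)^+\ge t/2+s/\sqrt{2\pi}$. With $\sigma=\mathbb E|\bar k_{x(Z')}|$, we obtain
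$$\mathbb E\bar f(\tilde x)\ge\tfrac12\mathbb EF(Z')+\sqrt{\frac{\eta}{2\pi}}\,\sigma,\qquad\mathbb E|\bar k_{\tilde x}|\le\sigma.$$

Apply Lemma A.2 to this policy. Our choice of $B$ gives $(n+1)\sqrt{m\Lambda/B}\le\sqrt\eta/4$. Since $3/8<1/\sqrt{2\pi}$, the terms containing $\sigma$ have a nonnegative sum. Therefore
$$V_{(n+1)B}^{\bar f}\ge\tfrac12\mathbb EF(Z')-\tfrac14e_\Lambda.\tag{2}$$

**Step 3: the cost of the reserve.** On $\{|z|^2\le D+b\}$, the ratio of the density of $Z'$ to that of $Z$ is
$$(1-\eta)^{-D/2}\exp\Big(-\frac{\eta|z|^2}{2(1-\eta)}\Big)\ge\exp\Big(-\frac{\eta^2D+\eta b}{2(1-\eta)}\Big)\ge e^{-9/16}>\frac12.$$
We used $\eta\le1/2$, $\eta^2D\le1/16$, and $\eta b=1/2$. By (F1) and Cauchy–Schwarz,
$$\mathbb E\big[F(Z);\,|Z|^2>D+b\big]\le2\sqrt D\,e^{-\ell/2}.$$
Since $F\ge0$, it follows that $\mathbb EF(Z')\ge\frac12\mathbb EF(Z)-\sqrt D\,e^{-\ell/2}$.

Finally, $t^+\le2e^{t/4}$ and $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$ give $e_\Lambda\le e^{-\ell/2}$. Substituting these bounds in (2) and using (1) completes the proof. ∎

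### A.3 Proof of Theorem 1

Fix an $n$-round linear policy of value $v$. Run an optimal standard policy with $iN_0$ evaluations. In the resulting posterior instance, the largest mean has expectation $V_{iN_0}^f$. The conditional value of the fixed linear policy has expectation $v$. Applying Proposition A.3 to the posterior and averaging gives
$$v-\delta-V_{(i+1)N_0}^f\le\tfrac34\big(v-\delta-V_{iN_0}^f\big).$$
Since $v-V_0\le2\sqrt D$ and $(3/4)^2\le e^{-1/2}$, we get
$$v-V_{2\ell N_0}^f\le5\sqrt D\,e^{-\ell/2}.$$
This is at most $\epsilon$ for $\ell=\lceil\log(25D/\epsilon^2)\rceil$. The budget is
$$2\ell N_0\le C\ell\,n^3m(m+\ell)\big(\sqrt{D\ell}+\ell\big)\le Cm^{5/2}n^{7/2}\ell^3.\qquad∎$$

## B. Optimality of the Exponents

### B.1 A Process with a Concentrated Maximum

The set below is Nazarov's random construction. We record the properties we need.

**Lemma B.1.** *Let $q$ be large, $R=q^{1/4}$, and $J=\lceil qe^{R^2/2}\rceil$. Let $\mathcal A$ consist of $J$ independent uniform unit vectors in $\mathbb R^q$. With positive probability, both of the following hold.*

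1. *$\mathbb E_\zeta\max_{a\in\mathcal A}\langle a,\zeta\rangle\ge R-1/R$, where $\zeta\sim\mathcal N(0,I_q)$.*
2. *For every $j\ge1$, the Gram matrix $G$ of any $j$ distinct elements of $\mathcal A$ satisfies*
$$G+R^{-2}\mathbf 1\mathbf 1^\top\succeq\frac{\mathbf 1\mathbf 1^\top}{100j}.$$

*Proof.* Generate $\mathcal A$ by normalizing independent standard normal vectors. By (F2), all their norms are at most $2\sqrt q$, except with probability $Je^{-q/2}$. Also by (F2), with $t=\sqrt q/3$, any fixed $\lfloor\sqrt q/100\rfloor$ of them have smallest singular value at least $\sqrt q/2$, except with probability $e^{-q/18}$. Since $\log J\le\sqrt q$, there are at most $e^{q/100}$ such subsets.

Thus, with probability at least $1-e^{-cq}$, we have $G\succeq I/16\succeq\mathbf 1\mathbf 1^\top/(16j)$ whenever $j\le R^2/100$. For larger $j$, the term $R^{-2}\mathbf 1\mathbf 1^\top$ suffices. This proves that property 2 holds with probability at least $1-e^{-cq}$.

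A coordinate of a uniform unit vector has density at least $\frac12(1-t^2)^{q/2}$. Integrate this over $[R/\sqrt q,(R+1/R)/\sqrt q]$, using $R^4=q$ and $1-u\ge e^{-u-u^2}$ for $0\le u\le1/2$. The coordinate exceeds $R/\sqrt q$ with probability at least $cq^{-3/4}e^{-R^2/2}$.

For fixed $\zeta$, it follows that $\max_a\langle a,\zeta\rangle\ge|\zeta|R/\sqrt q$, except with probability $\exp(-cq^{1/4})$. The maximum is always at least $-|\zeta|$. By (F2),
$$\mathbb E_{\mathcal A}\mathbb E_\zeta\max_a\langle a,\zeta\rangle\ge\sqrt{q-1}\,\Big(\frac R{\sqrt q}-2e^{-cq^{1/4}}\Big)=R-o(1/R).$$
The inner expectation lies in $[0,\sqrt q]$. Discarding the event on which property 2 fails therefore changes the left side by $o(1/R)$, and the claim follows. ∎

### B.2 Description of the Problem

Set
$$k=\lfloor m/2\rfloor,\quad r=\Big\lceil\frac{10^4\log D}{k}\Big\rceil,\quad p=kr,\quad L=\Big\lfloor\frac{\lfloor n/2\rfloor}{r}\Big\rfloor,\quad q=pL-1.$$
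Since $k\lfloor n/2\rfloor\ge D/9$, for large $D$ we have $r\le\lfloor n/2\rfloor$. Consequently
$$p\ge10^4\log D,\qquad 2rL\le n,\qquad L\ge\frac{cn}{\log D},\qquad \frac D{20}\le q\le\frac D4.$$
Put $R=q^{1/4}$, $\Delta=200(\log D)/R$, and $\tau=\Delta/(pL)$.

Split the coordinates of $\mathbb R^p$ into $k$ blocks of size $r$, and those of $\mathbb R^{q+1}$ into $k$ blocks of size $rL$. For $a\in\mathbb R^q$, write $\tilde a=(1/R,a)$. Fix a set $\mathcal A$ as in Lemma B.1. We may assume that it has $rL$ elements whose vectors $\tilde a$ restrict to a basis of every block, since this holds almost surely.

Let $S=\{-1,0,1\}^p$. The *nodes* are the words over $S$ of length less than $L$, and the *leaves* are the words $s=(s_1,\dots,s_L)$. Attach independent standard normal vectors $\theta_u\in\mathbb R^p$ to the nodes and $\zeta_s\in\mathbb R^{q+1}$ to the leaves. On the finite domain $(S^L\times\mathcal A)\cup\{x_0\}$, define
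$$f(s,a)=Y(s)+\langle\tilde a,\zeta_s\rangle,\qquad Y(s)=\tau\sum_{t=1}^L\langle s_t,\theta_{(s_1,\dots,s_{t-1})}\rangle,$$
and $f(x_0)=R+0.7\Delta$. Thus $V_0=R+0.7\Delta$.

For $i\le k$, let $h_i$ be the contribution of block $i$ to $Y(s)$, and let $h_{k+i}$ be the contribution of block $i$ to $\langle\tilde a,\zeta_s\rangle$. At $x_0$, let $h_1=f$ and let the other outputs vanish. If $m$ is odd, set $h_m=0$. The outputs are independent and sum to $f$.

For large $D$, we have $\operatorname{Var}f\le\tau^2pL+1+R^{-2}\le4$. We will halve $h$ at the end to meet the normalization.

### B.3 Proof of Theorem 2

**A composite policy.** Start at the root. At a node $u$, evaluate $h$ at $r$ leaves of the form $(u,e,0,\dots,0)$, with any $a$. In the $j$th evaluation, $e$ has a one in position $j$ of every block and zeros elsewhere. The vectors at the ancestors of $u$ are already known, so $h_1,\dots,h_k$ reveal $\theta_u$. Move to the child $(u,\operatorname{sign}\theta_u)$.

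After $rL$ evaluations we reach a leaf $s$ that depends only on the $\theta_u$ and satisfies $\mathbb EY(s)=\sqrt{2/\pi}\,\Delta$. Another $rL$ evaluations reveal $\zeta_s$, and we recommend the best $a$. By Lemma B.1,
$$V_n^h-V_0\ge\big(\sqrt{2/\pi}-0.7\big)\Delta-1/R\ge2D^{-1/4}.\tag{3}$$

**Standard policies.** Put $M=\lfloor1/(25600\,\tau^2)\rfloor$. Then
$$LM/8\ge c\,nD^{5/2}/\log^3D.$$
By adding one evaluation, we may assume that the recommendation is the last point evaluated. It thus suffices to consider policies with $N\le\min(LM/8,D^4)$ evaluations. Say that an evaluation at $(s,a)$ *visits* every prefix of $s$.

*Step 1: early visits to a node cannot exploit it.* Call a visited node $u$ *bad* if either of the following occurs:

- $|\theta_u|>2\sqrt p$;
- one of its first $M+1$ visits continues to a child $(u,e)$ with $\langle e,\theta_u\rangle>p/4$.

Fix $u$. Let $\mathcal G_j$ be generated by the seed, all $\theta_v$ with $v\ne u$, and the first $j$ observations. By (F4), the conditional law of $\theta_u$ has the form $\mathcal N(\hat\theta_j,I-\Gamma_j)$. Before the first visit to $u$, both $\hat\theta_j$ and $\Gamma_j$ are zero.

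Suppose $N_s\ge1$ distinct points have been evaluated at a leaf $s$ below the child $(u,e_s)$. After known terms are subtracted, the observations there equal $\tau\langle e_s,\theta_u\rangle\mathbf 1$ plus Gaussian noise. By Lemma B.1, the noise covariance dominates $\mathbf 1\mathbf 1^\top/(100N_s)$. For a fixed design, these observations can therefore be generated from one observation of $\tau\langle e_s,\theta_u\rangle$ with noise variance $1/(100N_s)$.

Noise at different leaves is independent, and posterior covariances depend only on the design. Hence
$$I-\Gamma_j\succeq\Big(I+100\tau^2\sum_sN_se_se_s^\top\Big)^{-1}\succeq I-100\tau^2\sum_sN_se_se_s^\top.$$
As long as $u$ has had at most $M$ visits, this gives
$$\operatorname{tr}\Gamma_j\le100\tau^2pM\le p/256.\tag{4}$$

Given $\mathcal G_{j-1}$, the matrix $\Gamma_j$ is determined and $\hat\theta_j-\hat\theta_{j-1}\sim\mathcal N(0,\Gamma_j-\Gamma_{j-1})$. So $\exp(\langle\lambda,\hat\theta_j\rangle-\frac12\lambda^\top\Gamma_j\lambda)$ is a martingale for every $\lambda$. Following the method of mixtures (de la Peña et al., 2004), we average over $\lambda\sim\mathcal N(0,I_p)$. This gives the martingale
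$$Q_j=\det(I+\Gamma_j)^{-1/2}\exp\Big(\tfrac12\hat\theta_j^\top(I+\Gamma_j)^{-1}\hat\theta_j\Big)\ge\exp\Big(\tfrac14|\hat\theta_j|^2-\tfrac12\operatorname{tr}\Gamma_j\Big).$$

Condition on the event that evaluation $i$ is the first visit to $u$. This event belongs to $\mathcal G_{i-1}$, and on it $Q_{i-1}=1$. For each $j\ge i$, Markov's inequality bounds by $e^{-p/512}$ the probability that
$$|\hat\theta_{j-1}|>\sqrt p/8\quad\text{and}\quad\operatorname{tr}\Gamma_{j-1}\le p/256.$$
If evaluation $j$ visits $(u,e)$, then $\langle e,\theta_u-\hat\theta_{j-1}\rangle$ is, given $\mathcal G_{j-1}$, a centered Gaussian of variance at most $p$. It exceeds $p/8$ with probability at most $e^{-p/128}$.

Combining these bounds with (4), (F2), and $|e|\le\sqrt p$ gives
$$\mathbb P(u\text{ is bad})\le3Ne^{-p/512}\,\mathbb P(u\text{ is visited}).$$
At most $NL\le D^5$ nodes are visited, and $e^{-p/512}\le D^{-19}$. So a bad node exists with probability at most $3D^{-10}$.

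*Step 2: the recommended path has a small signal.* Suppose no node is bad and the recommendation is $(s,a)$. Let $M_t$ be the number of visits to $(s_1,\dots,s_{t-1})$ before the first visit to $(s_1,\dots,s_t)$. The evaluations counted by $M_t$ leave the path to $s$ at step $t$, so $\sum_tM_t\le N$.

Consequently, at most $N/M\le L/8$ indices have $M_t>M$. Each of these contributes at most $2\tau p$ to $Y(s)$, and every other index contributes at most $\tau p/4$. Thus $Y(s)\le\Delta/2$.

*Step 3: the concealing outputs give little.* For a fixed pair $(s,a)$, the variable $\langle\tilde a,\zeta_s\rangle$ has variance $1+R^{-2}$. Therefore
$$\mathbb P\big(\langle\tilde a,\zeta_s\rangle>R+\Delta/5\big)\le\exp\Big(-\frac{R^2}2+\frac12-\frac{R\Delta}{10}\Big)\le2e^{-R^2/2}D^{-20}.$$
The event that $s$ is ever visited is independent of $\zeta_s$. At most $D^4$ leaves are visited, and $|\mathcal A|\le De^{R^2/2}$. So, except with probability $2D^{-15}$, every evaluated pair satisfies $\langle\tilde a,\zeta_s\rangle\le R+\Delta/5$.

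By Steps 1–3, $f(\hat x)\le R+0.7\Delta=V_0$ except with probability $4D^{-10}$. The logarithm of the size of the domain is at most $D$, so (F3) gives $\mathbb E\max_{s,a}f(s,a)^2\le CD$. By Cauchy–Schwarz,
$$V_N^f-V_0\le CD^{-9/2}\le D^{-4}$$
for large $D$. Together with (3), this proves the theorem after halving $h$. ∎

## C. Dependence on the Tolerance

*Proof of Theorem 3.* Let $Z,W_1,W_2,\dots$ be independent standard normal variables, with density $\varphi$. Fix $\beta$ such that $\rho=\mathbb P(|Z|<\beta/2)>3/4$. For a large integer $J$, put
$$T=J^3,\qquad a_j=\beta j,\qquad y_j(z)=a_jz-a_j^2/2.$$
On $\mathcal X=\{0,\dots,J\}$, let $f=h_1+h_2$, where $h(0)=0$ and
$$h_1(j)=y_j(Z)/T,\qquad h_2(j)=W_j-T\qquad(j\ge1).$$
All estimates below hold as $J\to\infty$, uniformly over $1\le j\le J$ and over policies.

Let $\psi(t)=\mathbb E(W_1-t)^+$, so that $\psi(t)\sim\varphi(t)/t^2$ as $t\to\infty$. For $|z|\le2\beta J$, we have $y_j(z)=O(J^2)=o(T)$. Uniformly over these $z$,
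$$\varphi(z)\,\mathbb E[f(j)^+\mid Z=z]=\varphi(z)\,\psi\big(T-y_j(z)/T\big)=(1+o(1))\,\psi(T)\,\varphi(z-a_j).\tag{5}$$

Also, $\mathbb Ef(j)^+=s\,\psi(t)$, where $s^2=1+a_j^2/T^2$ and $t=(T+a_j^2/(2T))/s$. Since $t^2=T^2+O(a_j^4/T^2)=T^2+o(1)$,
$$\mathbb Ef(j)^+=(1+o(1))\,\psi(T).\tag{6}$$
It follows that $\mathbb E\max f\le(1+o(1))J\psi(T)$. Subtracting the integral of (5) from (6) also gives
$$\mathbb E\big[f(j)^+;\,|Z|>2\beta J\big]=o(\psi(T)).\tag{7}$$

A composite policy learns $Z$ by evaluating the point $1$. It then evaluates the point $j\ge1$ with $|Z-a_j|<\beta/2$, if there is one. It recommends that point if $f(j)>0$, and $0$ otherwise. By (5),
$$V_2^h\ge(\rho-o(1))\,J\psi(T).$$

Now consider a standard policy with $N=\lfloor J/2\rfloor$ evaluations. Let $E_j$ be the event that it evaluates or recommends $j$. This event is determined by the seed and $(f(i))_{i\ne j}$, so it is conditionally independent of $f(j)$ given $Z$.

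For $|z|\le2\beta J$, the law of $(f(1),\dots,f(J))$ given $Z=z$ is within total variation distance $O(J^{5/2}/T)=o(1)$ of $\mathbb Q=\mathcal N(-T\mathbf 1,I)$. By (6) and (7),
$$\mathbb E[f(j)^+;E_j]\le\big(\mathbb Q(E_j)+o(1)\big)\psi(T).$$
Since $\sum_j\mathbb Q(E_j)\le N+1$, we obtain $V_N^f\le(\frac12+o(1))J\psi(T)$. Consequently
$$r_N^f-r_2^h\ge\big(\rho-\tfrac12-o(1)\big)J\psi(T),\qquad r_2^h\le(1-\rho+o(1))J\psi(T).$$

Halving $h$ makes $\operatorname{Var}f\le1$ and leaves a gap larger than $e^{-J^6}$ for large $J$. Taking $J=\lfloor\log^{1/6}(1/\epsilon)\rfloor$ proves the first claim. Taking $\rho$ close to one and then $J$ large proves the second. ∎

## D. Auxiliary Results

**(F1)** For $\ell>0$, $\mathbb P(\chi_D^2>D+2\sqrt{D\ell}+2\ell)\le e^{-\ell}$ (Laurent and Massart, 2000).

**(F2)** For $j\le q$ and $t>0$, a $q\times j$ matrix of independent standard normal entries has smallest singular value below $\sqrt q-\sqrt j-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). For $Z\sim\mathcal N(0,I_q)$, Gaussian concentration gives $\mathbb P(|Z|>2\sqrt q)\le e^{-q/2}$, and the Poincaré inequality gives $\mathbb E|Z|\ge\sqrt{q-1}$.

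**(F3)** If $X_1,\dots,X_J$, with $J\ge2$, are centered normal variables of variance at most $4$, then $\mathbb E\max_iX_i^2\le C\log J$.

**(F4)** In a jointly Gaussian model, suppose each linear observation is selected using only earlier observations and an independent seed. Then the posterior is the Gaussian law obtained by treating the selected design as fixed. In particular, its covariance depends only on that design.
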